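\documentclass{lmcs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,stmaryrd,hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\ELR}{\mathsf{EL}(\mathbb{R}^k)}
\newcommand{\Prop}{\mathsf{P}}
\newcommand{\QR}{\mathsf{Q}\mathbb{R}}
\newcommand{\AEXP}{\mathsf{AEXP}(\mathrm{poly})}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\cex}{\overline{\exists}}

\begin{document}

\title[Reversing the Standard Translation of Spatial Ensemble Logic]
{Reversing the Standard Translation of Spatial Ensemble Logic:
Real Algebra from Dilations by Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhang translated Spatial Ensemble Logic $\ELR$, interpreted over
semi-algebraic records, into the first-order theory of the real field. We
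prove two converse translations, both computable in polynomial time. For
$k\geq2$, every first-order query with polynomial constraints is expressed at
the origin by a formula of $\ELR$, on all records in which some label is
neither empty nor full. The main result removes the variables from the logic
at the price of added dimensions. On the unit cube, with the origin marked, a
query with $v$ variables and predicates of arity at most $v$ is computed in
dimension $v+O(1)$ by translations, dilations by balls and Boolean operations
alone. One formula serves all records. In particular, these operations
generate every bounded effective semi-algebraic subset of $\Real^m$ from a
single point of $\Real^{m+O(1)}$. The combined complexity of model checking on
rational input was known to lie between PSPACE and EXPSPACE. We show that the
problem is polynomial-time equivalent to the theory of the real field for
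every $k\geq2$, and complete for alternating exponential time with
polynomially many alternations for $k=1$. For formulas without variables it is
equivalent to the theory of the real field when $k$ is part of the input, and
hard for the alternating class in every sufficiently large fixed dimension.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

An image-analysis pipeline shifts regions, thickens or thins them by a margin,
and combines the results by Boolean operations. \emph{Spatial Ensemble Logic},
introduced by Zhang~\cite{Z}, makes these operations into a modal logic $\ELR$
and adds quantifiers over shifts and margins. Its models, called
\emph{records}, label $\Real^k$ by finitely many semi-algebraic sets. The main
theorem of~\cite{Z} is a polynomial-time \emph{standard translation} of the
logic into the first-order theory of the real field. That paper does not
determine how much of the target language is reached. It shows that model
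checking is PSPACE-hard and in EXPSPACE, and asks for the exact complexity and
its dependence on $k$.

The logic looks much weaker than its target. It has no multiplication, no
access to coordinates and no equality between terms. Its \emph{constant}
formulas, those without variables, look weaker still: they are the expressions
of mathematical morphology with balls as structuring elements.

We show that the standard translation can be reversed. With quantifiers this
is possible in each dimension $k\geq2$, on nontrivial records. Our main result
is that, on a bounded field of view with a marked origin, it is possible with
constant formulas, provided that the space has one dimension for each variable
of the query and a fixed number more.

The second result meets three obstacles. Dilation by an open ball does not
distinguish a set from its closure, whereas a quantifier does. Balls are
round, whereas coordinates and projections are flat. Finally, a formula is a
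tree, so a recursive construction that uses its argument twice has exponential
size. We overcome the first by describing arbitrary sets through continuous
functions, the second by tangencies between spheres and cylinders, and the
third by a universal quantifier that merges repeated arguments.

\subsection{Contributions}
\begin{enumerate}
\item \emph{A converse in the same dimension} (Section~\ref{sec:quant}). For
$k\geq2$, every first-order query translates in polynomial time into a formula
that expresses it at the origin of every nontrivial record
(Theorem~\ref{thm:quant}). Over all records, the closed formulas define
exactly the queries that commute with translations
(Corollary~\ref{cor:equivariant}).
\item \emph{A converse without variables} (Sections~\ref{sec:closure}
and~\ref{sec:morph}). There is an absolute constant $\kappa$ such that a query
with $v$ variables and arity at most $v$ translates in polynomial time into a
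constant formula in dimension $v+\kappa$. Input and output are confined to the
unit cube and the origin is marked; the quantifiers of the query range over
all reals (Theorem~\ref{thm:main}). One point therefore generates all bounded
effective semi-algebraic sets in $\kappa$ added dimensions
(Corollary~\ref{cor:universal}). Some added dimension is necessary
(Proposition~\ref{prop:necessary}).
\item \emph{Combined complexity} (Section~\ref{sec:complexity}). Let $\QR$ be
the class of problems that reduce in polynomial time to the theory of the real
field, and let $\AEXP$ be alternating exponential time with polynomially many
alternations. For rational input, Theorem~\ref{thm:complexity} gives the
following, with all lower bounds on a record consisting of one point.
\begin{center}
\begin{tabular}{lll}
formulas & dimension & model checking\\\hline
all & $k=1$ & $\AEXP$-complete\\
all & each fixed $k\geq2$ & $\QR$-complete\\
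constant & part of the input & $\QR$-complete\\
constant & each sufficiently large fixed $k$ & $\AEXP$-hard
\end{tabular}
\end{center}
In sufficiently large dimension, satisfiability of constant formulas over
records is undecidable (Corollary~\ref{cor:sat}).
\end{enumerate}

\noindent
The first two rows answer the question of~\cite{Z}. We do not locate $\QR$
itself among the classical complexity classes. We do not optimize $\kappa$,
and we prove no complexity lower bound for constant formulas in dimensions two
and three.

\subsection{Related work}
\emph{Ensemble Logic and geometric query languages.} The closest work
is~\cite{Z}. Its undecidability proof tests whether a point variable is zero
by comparing two dilations, and Lemma~\ref{lem:compare} extends that device.
Droste and Zhang~\cite{DZ} study the discrete logic. Gyssens, Van den Bussche
and Van Gucht~\cite{GVV} give point-based first-order languages that are
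complete for geometric classes of polynomial constraint queries. As in their
work, Section~\ref{sec:quant} recovers the field by the classical
coordinatization of affine geometry. Their languages have variables and
primitive geometric relations.

\emph{Morphology and universality.} Modal logics of dilation and of distance
appear in~\cite{Bloch,Kutz}. Zhang shows that finite unions of balls are not
closed under erosion for $k\geq2$. Corollary~\ref{cor:universal} shows how far
the generated class extends. It is analogous to Kempe's universality theorem
for linkages~\cite{KM}.

\emph{Real algebra.} The class $\QR$ is studied by Meijer, de Mesmay, Miltzow,
Schaefer and Stade~\cite{QR}. The inclusions
$\AEXP\subseteq\QR\subseteq\mathrm{EXPSPACE}$ follow from~\cite{Berman}
and~\cite{BKR}. Reductions to bounded quantifier ranges are known for a fixed
number of alternations~\cite{SS} and for arbitrarily many~\cite{QR}.
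Section~\ref{sec:closure} has a similar purpose, but must work uniformly for
predicates of unknown degree and add only a bounded number of variables. It
borrows the description of sets by increasing compact families~\cite{MS},
Hausdorff's difference chain (see~\cite{DM}), and the familiar device for
merging copies of a subformula~\cite{FiR}.

\subsection{Organization}
Section~\ref{sec:framework} fixes the notation, and the next four sections
prove the contributions in order. The main theorem is independent of
Section~\ref{sec:quant}. Section~\ref{sec:conclusion} states what remains
open.

\section{Spatial Ensemble Logic and First-Order Queries}\label{sec:framework}

\subsection{Formulas and records}
We use the standard Euclidean norm; the other metric matrices of~\cite{Z}
reduce to it by a change of coordinates. The open ball, the closed ball and
the sphere of radius $r$ about $a$ are $B(a,r)$, $D(a,r)$ and $S(a,r)$. The
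unit vectors are $e_1,\ldots,e_k$, and $J:=[0,1]$.

\begin{defi}[The logic; cf.~\cite{Z}]
Let $\Prop$ be a finite set of atomic propositions. Point terms, length terms
and formulas are given by
\begin{gather*}
u::=c\mid x\mid u+u,\qquad t::=r\mid z\mid t+t\mid t+\norm{u},\\
\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid
\varphi_u\mid\Diamond_t\varphi\mid\Box_t\varphi\mid
\exists\xi\,\varphi\mid\forall\xi\,\varphi .
\end{gather*}
The constants $c\in\Real^k$ and $r>0$ are algebraic. A variable $\xi$ is a
point variable $x$, ranging over $\Real^k$, or a length variable $z$, ranging
over the positive reals. A \emph{record} $\varepsilon$ (a geometric element
ensemble in~\cite{Z}) gives each $p\in\Prop$ a support
$\sem{p}_\varepsilon\subseteq\Real^k$ that is \emph{effective semi-algebraic},
that is, presented by a Boolean combination of polynomial inequalities with
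algebraic coefficients. Under an assignment $\eta$, the formula $\varphi_u$
holds at $a$ if $\varphi$ holds at $a+\eta(u)$. The formulas
$\Diamond_t\varphi$ and $\Box_t\varphi$ hold at $a$ if $\varphi$ holds
somewhere, respectively everywhere, in $B(a,\eta(t))$. Quantifiers change the
assignment and keep the point. The \emph{support} $\sem{\varphi}_\varepsilon$
of a closed formula is the set of points at which it holds. A formula without
variables is \emph{constant}.
\end{defi}

We apply the modal symbols to sets as well, so that
$\Diamond_rY=\{a\mid\dist(a,Y)<r\}$. Constant formulas are \emph{local}: if
$\rho$ bounds the sum of the lengths and of the norms of the displacements in
$\varphi$, then the truth of $\varphi$ at $a$ depends only on the labels in
$D(a,\rho)$~\cite[Section~4.6]{Z}.

\subsection{Queries}
A \emph{query of arity $m$} is a first-order formula over $\Real$ whose atoms
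are sign conditions on rational polynomials and expressions
$p(x_{i_1},\ldots,x_{i_m})$ with $p\in\Prop$. A record $\varepsilon$ over
$\Real^m$ interprets the predicates, and $\sem{\Phi}_\varepsilon$ is the set
that $\Phi$ then defines. The \emph{width} of a query is its number of
distinct variables; a variable may be quantified repeatedly. Algebraic
coefficients would add no expressive power, since algebraic numbers are
definable.

Formulas are written as trees, polynomials as lists of monomials, rational
numbers in binary and exponents in unary. We use \emph{assignments}
\[
[x:=e]\,\psi\quad\text{for}\quad
\exists u\,\bigl(u=e\wedge\exists x\,(x=u\wedge\psi)\bigr),
\]
where $u$ is free in neither $e$ nor $\psi$. One variable $u$ serves for any
sequence of assignments.

The standard translation~\cite[Theorem~5.3]{Z} computes, in polynomial time,
an arithmetic formula equivalent to a given formula of $\ELR$ over a given
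record. The record enters only at the atoms. If these are left as predicates,
the result is a query of arity $k$.

Besides quantifier elimination, we use two facts about semi-algebraic
sets~\cite{BCR,BPR}.
\begin{enumerate}
\item[(F1)] If $A$ is nonempty and semi-algebraic, then
$\dim(\cl A\setminus A)<\dim A$.
\item[(F2)] If $f\colon(0,1]\to(0,\infty)$ is semi-algebraic, then $f(s)/s^q$
has a finite positive limit as $s\to0$, for some $q\in\Rat$.
\end{enumerate}

\section{A Converse in the Same Dimension}\label{sec:quant}

A record is \emph{nontrivial} if some atomic support is neither empty nor
$\Real^k$. The boundary of such a support can serve as a ruler. For length
terms $s,t$ and a fresh point variable $y$, put
\[
\beta:=\bigvee_{p\in\Prop}\forall z\,(\Diamond_zp\wedge\Diamond_z\neg p),
\qquad
[s\leq t]:=\forall y\,(\Diamond_s\beta\rightarrow\Diamond_t\beta)_y .
\]

\begin{lem}[Comparison of lengths]\label{lem:compare}
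At every point of a nontrivial record, $[s\leq t]$ holds under $\eta$ if and
only if $\eta(s)\leq\eta(t)$.
\end{lem}
\begin{proof}
The support $F$ of $\beta$ is the union of the boundaries of the atomic
supports. It is nonempty because $\Real^k$ is connected. It lies in the zero
set of the product $f$ of the nonzero polynomials in the presentations. Choose
a closed ball $D$ of positive radius on which the leading form of $f$ has no
zero. As $\lambda\to\infty$, the functions $\lambda^{-\deg f}f(\lambda b)$
converge to that form uniformly for $b\in D$. Hence $\lambda D$ misses $F$ for
large $\lambda$, and the continuous function $\dist(\cdot,F)$ takes every
value in $[0,\infty)$. The formula says that $\dist(b,F)<\eta(s)$ implies
$\dist(b,F)<\eta(t)$ for all $b$, which is therefore equivalent to
$\eta(s)\leq\eta(t)$.
\end{proof}

\begin{thm}[Converse translation with quantifiers]\label{thm:quant}
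Let $k\geq2$, and let $\Phi$ be a query of arity $k$ whose free variables are
length variables and coordinates of point variables. One can compute in
polynomial time a formula $\Phi^\sharp$ of $\ELR$ with rational constants such
that, for every nontrivial record $\varepsilon$ and every assignment $\eta$,
\[
(\varepsilon,\eta,0)\models\Phi^\sharp\iff(\Real,\varepsilon),\eta\models\Phi .
\]
For $k=1$ the same holds if all polynomials of $\Phi$ have degree at most one.
\end{thm}
\begin{proof}
Write $[s=t]$ for $[s\leq t]\wedge[t\leq s]$. For point terms $u,v$ and a
fresh variable $y$, define
\begin{align*}
[u=0]&:=[1+\norm{u}\leq1],\\
[u=v]&:=\exists y\,([u+y=0]\wedge[v+y=0]),\\
[u\perp v]&:=\exists y\,([v+y=0]\wedge[1+\norm{u+v}=1+\norm{u+y}]),\\
[u\in\Real v]&:=\forall y\,([y\perp v]\rightarrow[y\perp u]).
\end{align*}
By Lemma~\ref{lem:compare}, each formula expresses the relation that names it.

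Represent a real $a$ by the point $ae_1$, and relativize the quantifiers of
$\Phi$ to $\Real e_1$. Addition and the constants $0$ and $1$ are represented
directly, and $a\geq0$ is equivalent to $1+\norm{ae_1+e_1}=2+\norm{ae_1}$. For
$i\geq2$, the point $ae_i$ is the unique $y\in\Real e_i$ with
$ae_1+y\in\Real(e_1+e_i)$. We can therefore express that a point $x$ has given
coordinates. We can also express multiplication, since
\[
c=ab\iff be_1+ce_2\in\Real(e_1+ae_2).
\]
An atom $p(a_1,\ldots,a_k)$ becomes the statement that $p_x$ holds for the
point $x$ with these coordinates. This is correct because the point of
evaluation remains the origin. A free point variable is decomposed into its
coordinates. A free length variable $z$ is represented by the point $ae_1$
with $a\geq0$ and $1+\norm{ae_1}=1+z$.

Polynomial atoms reduce to polynomially many additions and multiplications on
auxiliary variables. After denominators are cleared, the coefficients are
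obtained by doubling and adding. Linear atoms thus need no multiplication,
which gives the assertion for $k=1$.
\end{proof}

\begin{cor}[Expressive completeness]\label{cor:equivariant}
Let $k\geq2$. A query $\Phi(y_1,\ldots,y_k)$ of arity $k$ defines, on all
records, the support of one closed formula of $\ELR$ if and only if
$\sem{\Phi}_{\varepsilon-a}=\sem{\Phi}_\varepsilon-a$ for all records
$\varepsilon$ and algebraic points $a$. Here $\varepsilon-a$ is the translate
of $\varepsilon$ by $-a$.
\end{cor}
\begin{proof}
Supports of closed formulas commute with translations, which proves necessity.
Conversely, let $\varepsilon$ be nontrivial. Theorem~\ref{thm:quant}, applied
to the sentence $\Phi(0)$ and the records $\varepsilon-a$, shows that
$\sem{\Phi(0)^\sharp}_\varepsilon$ and $\sem{\Phi}_\varepsilon$ have the same
algebraic points. Being effective semi-algebraic, they are equal. The trivial
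records give finitely many interpretations. Each is recognized by a
conjunction of formulas $\forall y\,p_y$ and $\forall y\,\neg p_y$, and on
each the query defines $\emptyset$ or $\Real^k$. A case distinction completes
the formula.
\end{proof}

\section{Quantifiers from Closed Projections}\label{sec:closure}

Dilations will give us the closure of a projection. This section shows that
the closure suffices to recover exact quantification, with polynomial overhead
and a bounded number of additional variables. Throughout the section, records
are over $\Real^m$ and have their supports in $J^m$.

\subsection{Closure terms}
\begin{defi}[Closure terms]
For $n\geq m$, the \emph{closure terms} in the variables $x_1,\ldots,x_n$ are
\[
\tau::=p\mid f=0\mid x_j=x_i^2\mid\neg\tau\mid\tau\wedge\tau\mid\tau\vee\tau
\mid\cl\tau\mid\cex x_i\,\tau ,
\]
where $f$ is a nonconstant rational affine function and $i\neq j$. On a record
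$\varepsilon$, a term denotes a semi-algebraic subset of $J^n$. The atom $p$
denotes $\sem{p}_\varepsilon\times\{0\}$, negation is complement in $J^n$, and
$\cex x_i\,\tau$ denotes the closure of the set defined by
$\exists x_i\in J\ \tau$.
\end{defi}

A term is \emph{compact} if its value is compact on every record. It
\emph{depends only on} certain variables if its value is always a cylinder
over them. The other variables may occur in the term and may still be reused
outside it. On a compact term, $\cex$ is the ordinary existential quantifier
over $J$, and we then write $\exists$.

Every fixed inequality $f\geq0$ with a rational polynomial $f$ is defined by a
compact term. Indeed, $xy=2s^2-(x^2+y^2)/2$ for $s=(x+y)/2$, so the monomials
of $f$ can be named by auxiliary variables in $J$. Then $f\geq0$ becomes
$\exists u\,(f=Mu)$ for an integer $M>0$ that bounds $f$ on the cube. We use
only a finite list of such inequalities, up to substitution of variables, and
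the list does not depend on the input. We call them and their conjunctions and
disjunctions \emph{fixed conditions}.

For a compact set $C\subseteq J^r$, let $d_C\colon J^r\to J$ be the distance
from $C$ in the maximum norm, with $d_\emptyset:=1$. This function is
continuous and has the zero set $C$.

\begin{lem}[Distance and universal quantification]\label{lem:forall}
Let $\gamma$ be a compact term that depends only on $x=(x_1,\ldots,x_r)$ and
defines $C\subseteq J^r$. With $O(1)$ further variables and $O(r)$ further
nodes, there are compact terms that define
\begin{enumerate}
\item[(i)] the graph of $d_C$, using two copies of $\gamma$;
\item[(ii)] the set $\forall x_i\in J\ C$, using one copy of $\gamma$.
\end{enumerate}
\end{lem}
\begin{proof}
Take new variables $w,u$, and put
\[
W_j\tau:=\exists u\,\bigl(|u-x_j|\leq w\wedge\exists x_j\,(x_j=u\wedge\tau)\bigr),
\qquad E:=(w=1)\vee W_1\cdots W_r\gamma .
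\]
The compact term $E$ defines $\{w\geq d_C(x)\}$. By continuity,
$(w=0)\vee\cl\neg E$ defines $\{w\leq d_C(x)\}$. The conjunction of the two
terms gives (i).

For (ii), let $h(x):=\max_{x_i\in J}d_C(x)$. This function is continuous, and
the required set is $\{h=0\}$. The term $\cex x_i\,\neg E$ defines the closure
of $\{w<h\}$, so its complement lies between $\{w>h\}$ and $\{w\geq h\}$. The
closure of this complement thus contains $(x,0)$ exactly when $h(x)=0$. Hence
$\exists w\,(w=0\wedge\cl\neg\cex x_i\,\neg E)$ is the required term.
\end{proof}

A \emph{positive formula} in $r$ variables is built by $\wedge$, $\vee$ and
quantifiers $\exists,\forall$ over $J$ from compact terms that depend only on
these variables. By part~(ii), it converts into a compact term with $O(1)$
further variables and $O(r)$ further nodes for each quantifier. No subformula
is copied.

\subsection{Gauges}
Positive formulas define only compact sets. To handle negation we describe an
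arbitrary set by a continuous function, whose graph is compact.

\begin{defi}[Gauge]
A \emph{gauge} for $S\subseteq J^r$ is a continuous semi-algebraic function
$g\colon J^r\times J\to J$, nondecreasing in its last argument, such that
$x\in S$ if and only if $g(x,t)=0$ for some $t>0$.
\end{defi}

\begin{lem}[Operations on gauges]\label{lem:gauge}
A compact semi-algebraic set $C$ has the gauge $(x,t)\mapsto d_C(x)$. If $g$
and $g'$ are gauges for $S$ and $S'$, then $\min\{g,g'\}$ is a gauge for
$S\cup S'$, and $\min_{x_i\in J}g$ is a gauge for $\exists x_i\,S$. The
complement of $S$ has the gauge
\[
g^{\neg}(x,t):=\max_{s\in J}\mu\bigl(t,g(x,1),g(x,s),g(x,s/2)\bigr),
\qquad \mu(t,a,b,c):=\max\{0,\,t-a,\,tb-c\}.
\]
\end{lem}
\begin{proof}
All these functions are continuous, semi-algebraic, $J$-valued and
nondecreasing in $t$. The first three assertions follow directly, since the
minimum over $x_i$ is attained. For the last, $g^\neg(x,t)=0$ means
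\begin{equation}\label{eq:doubling}
g(x,1)\geq t\qquad\text{and}\qquad g(x,s/2)\geq t\,g(x,s)\quad\text{for all }s\in J.
\end{equation}
If this holds with $t>0$, then $g(x,2^{-j})\geq t^{j+1}>0$ for all $j\geq0$.
By monotonicity $g(x,\cdot)$ is positive on $(0,1]$, so $x\notin S$.

Conversely, let $x\notin S$. The ratio $g(x,s/2)/g(x,s)$ is continuous and
positive on $(0,1]$. By (F2) it has a positive limit $2^{-q}$ as $s\to0$.
It therefore has a positive lower bound, and~\eqref{eq:doubling} holds for
small $t>0$. The case $s=0$ holds because $t\leq1$.
\end{proof}

The exponent $q$ does not occur in $g^\neg$. This is why the translation needs
no bound on the degrees in a record.

\begin{lem}[Short definitions of gauges]\label{lem:short}
Let $\psi$ be built by $\neg$, $\vee$ and ordinary existential quantifiers
over $J$, in the variables $x_1,\ldots,x_r$, from compact terms that depend
only on these variables. One can compute in polynomial time a positive formula
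$\Gamma_\psi(x,t,w)$, with $O(1)$ further variables, that defines on every
record the graph $w=g(x,t)$ of a gauge for the set defined by $\psi$.
\end{lem}
\begin{proof}
We follow Lemma~\ref{lem:gauge} recursively. At a leaf we use
Lemma~\ref{lem:forall}(i). Suppose that $\Gamma$ and $\Gamma'$ define the
graphs of $g$ and $g'$; their arguments can be changed by assignments. The
graph of $\min\{g,g'\}$ is defined by
\[
\exists a,b\,\bigl(w=\min\{a,b\}\wedge\Gamma(x,t,a)\wedge\Gamma'(x,t,b)\bigr).
\]
Write $x[y]$ for $x$ with $x_i$ replaced by $y$. The graph of $\min_{x_i}g$ is
defined by
\[
\exists y_0\,\forall y_1\,\exists a\,
\bigl(w\leq a\wedge\Gamma(x[y_0],t,w)\wedge\Gamma(x[y_1],t,a)\bigr),
\]
and the graph of $g^\neg$ by
\begin{multline*}
\exists s_0\,\forall s_1\,\exists a,b_0,c_0,b_1,c_1\,
\Bigl(w=\mu(t,a,b_0,c_0)\wedge w\geq\mu(t,a,b_1,c_1)\\
\wedge\Gamma(x,1,a)\wedge
\bigwedge_{j=0,1}\bigl(\Gamma(x,s_j,b_j)\wedge\Gamma(x,s_j/2,c_j)\bigr)\Bigr).
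\end{multline*}
The side conditions are fixed conditions.

Each of the last two formulas contains a conjunction of $N\leq5$ copies of
$\Gamma$, which differ in at most three argument places. Let
$\mathbf{u}_1,\ldots,\mathbf{u}_N$ be the tuples in these places. The
conjunction is equivalent to the positive formula
\[
\forall s\,\exists\mathbf{u}\,\Bigl(\Gamma(\mathbf{u})\wedge
\bigvee_{j=1}^{N}(j-1\leq Ns\leq j\wedge\mathbf{u}=\mathbf{u}_j)\Bigr),
\]
because the $N$ intervals cover $J$ and an interior point of the $j$-th
forces $\mathbf{u}=\mathbf{u}_j$. After this replacement, every recursive step
uses each argument once and adds $O(1)$ nodes. Only $x,t,w$ are free in the
result, so the same auxiliary variables serve at every step.
\end{proof}

\subsection{From queries to closure terms}
The next classical decomposition converts the input into compact sets and
recovers the output from compact sets.

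\begin{lem}[Difference chain]\label{lem:chain}
Let $S\subseteq J^r$ be semi-algebraic. Put $F_0:=J^r$, and let $F_{j+1}$ be
$\cl(F_j\cap S)$ for even $j$ and $\cl(F_j\setminus S)$ for odd $j$. Then
$F_{r+2}=\emptyset$, and $S$ is the union of the sets $F_j\setminus F_{j+1}$
with odd $j\leq r+1$.
\end{lem}
\begin{proof}
Let $A_j$ be the set whose closure defines $F_{j+1}$. The $F_j$ decrease, and
$A_{j+1}\subseteq\cl A_j\setminus A_j$. By (F1), $A_{r+1}$ is empty. A point
of $F_j\setminus F_{j+1}$ is not in $A_j$, so it belongs to $S$ exactly when
$j$ is odd.
\end{proof}

\begin{prop}[Queries as closure terms]\label{prop:terms}
There is an absolute constant $\kappa_0$ with the following property. Let
$\Phi(x_1,\ldots,x_\ell)$ be a query of arity $m\leq v$ and width at most $v$,
and let $n\geq v+\kappa_0$. One can compute, in time polynomial in $n$ and the
size of $\Phi$, a closure term in $n$ variables whose value on every record
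$\varepsilon$ supported in $J^m$ is
$(\sem{\Phi}_\varepsilon\cap J^\ell)\times\{0\}$.
\end{prop}
\begin{proof}
Each of the following four steps takes polynomial time and adds $O(1)$
variables.

\emph{Simple atoms.} Clear denominators, and evaluate each polynomial by
assignments, keeping one partial sum and one partial product. Build the
coefficients from their binary digits. All arithmetic atoms then have one of
the forms $x=y$, $x=0$, $x=1$, $x+y=z$, $xy=z$ and $x\geq0$. Move the
arguments of each predicate into $x_1,\ldots,x_m$. This simultaneous
assignment takes $O(m)$ single assignments and one temporary variable: first
perform the moves whose targets are no longer needed, and then rotate the
remaining cycles.

\emph{Bounded range.} The map $\iota(s):=1/(1-s)-1/s$ is a bijection from
$(0,1)$ onto $\Real$. Relativize all quantifiers to $(0,1)$, and pull the
simple arithmetic atoms back along $\iota$. They become Boolean combinations
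of fixed conditions. At the root, insert $[x_i:=\iota^{-1}(x_i)]$ for
$i\leq\ell$. Before each atom $p(x_1,\ldots,x_m)$, insert $[x_i:=\iota(x_i)]$
for $i\leq m$. With quantifiers over $J$, the latter assignment yields false
when $\iota(x_i)\notin J$. This is the correct value, since the support of $p$
lies in $J^m$. We obtain a formula over $J$ that defines
$\sem{\Phi}_\varepsilon\cap J^\ell$.

\emph{Compact atoms.} Apply Lemma~\ref{lem:chain} to
$\sem{p}_\varepsilon\times\{0\}\subseteq J^n$. Its recursion gives compact
terms of size $O(j)$ for the sets $F_j$, and $F_j\subseteq J^m\times\{0\}$ for
$j\geq1$. Hence $p(x_1,\ldots,x_m)$ is equivalent to a Boolean combination,
independent of the record, of the compact terms
$\exists x_{m+1}\cdots\exists x_n\,F_j$ with $1\leq j\leq n+2$. After this
replacement we have a formula $\psi$ as in Lemma~\ref{lem:short}, in
$r=v+O(1)$ variables. Let $S\subseteq J^r$ be the set that it defines.

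\emph{Output.} By Lemmas~\ref{lem:short} and~\ref{lem:forall}, there are
compact terms $Z^+$ and $Z^-$ for $\Gamma_\psi(x,t,0)$ and
$\Gamma_{\neg\psi}(x,t,0)$. If a term $F$ depends only on $x_1,\ldots,x_r$,
then
\[
\cex t\,\bigl(\neg(t=0)\wedge F\wedge Z^+\bigr)
\qquad\text{and}\qquad
\cex t\,\bigl(\neg(t=0)\wedge F\wedge Z^-\bigr)
\]
define $\cl(F\cap S)$ and $\cl(F\setminus S)$, by the definition of a gauge.
Each uses $F$ once. Lemma~\ref{lem:chain} now gives a term for $S$ with
$O(r^2)$ copies of $Z^+$ and $Z^-$. Conjoin the equations $x_i=0$ for
$\ell<i\leq n$.
\end{proof}

\section{A Converse without Variables}\label{sec:morph}

A record is \emph{pointed} if a distinguished proposition $o$ holds exactly at
the origin. The \emph{one-point record} is the pointed record with no other
proposition. A set is \emph{constructible} if it is the support, on this
record, of a constant formula with rational constants. We first construct flat
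sets and then use them to evaluate closure terms.

\subsection{Flat sets from one point}
Let $k\geq5$ and $H:=\Real^{k-4}\times\{0\}$. A \emph{flat} is $H$ or a
hyperplane of $H$ with a rational equation.

\begin{lem}[Construction of flats]\label{lem:flat}
Given a flat $A$ and a rational $R>0$, one can compute in polynomial time a
formula for a constructible set that agrees with $A$ on $D(0,R)$.
\end{lem}
\begin{proof}
For rational $a$ and $r>0$, the sets $B(a,r)=\Diamond_r\{a\}$ and
$D(a,r)=\Box_1\Diamond_{r+1}\{a\}$ are constructible, and so is their
difference $S(a,r)$. Constructibility is preserved by rational orthogonal maps
and positive rational scalings: transform the constants of the formula
accordingly.

Write points as $(x,w,w')\in\Real^{k-4}\times\Real^2\times\Real^2$. Put
\begin{align*}
K&:=\bigcap_{j\leq k-2}\bigl(S(3e_j,5)\cap S(-3e_j,5)\bigr)
  =\{(0,0,w')\mid\norm{w'}=4\},\\
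K'&:=\bigcap_{j>k-2}\bigl(S(4e_j,5)\cap S(-4e_j,5)\bigr)
  =\{(x,w,0)\mid\norm{(x,w)}=3\}.
\end{align*}
A point of $S(0,5)$ has squared distance $41-8\norm{w'}$ from $K$ and
$34-6\norm{(x,w)}$ from $K'$. It avoids $\Diamond_3K\cup\Diamond_4K'$ exactly
when $\norm{w'}\leq4$ and $\norm{(x,w)}\leq3$. On $S(0,5)$ these inequalities
force equality, so that
\[
T:=S(0,5)\setminus(\Diamond_3K\cup\Diamond_4K')
 =\{\norm{(x,w)}=3,\ \norm{w'}=4\}.
\]
A hyperplane that misses the origin cuts $S(0,5)$ in the same set as the
sphere $S(a,5)$, where $a$ is the mirror image of the origin. We may thus
intersect $T$ with the hyperplanes $w_i=\frac34w'_i+1$ for $i=1,2$.
Subtracting $(1,1)$ from $w$ then gives the constructible set
\[
X=\{(x,3\theta,4\theta)\mid\theta\in\Real^2,\ \norm{\theta}=1,\
\norm{x}^2=-2-6(\theta_1+\theta_2)\}.
\]
Every point of $X$ has distance $5$ from $H$. Since $\theta_1+\theta_2$ takes
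all values in $[-1,-\frac13]$, every $x$ with $\norm{x}\leq2$ occurs in some
point of $X$.

Let $X^*$ be the union of the images of $X$ under the $384$ signed
permutations of the last four coordinates. Then $\Diamond_5X^*$ misses $H$.
Now take $(x,y)\in D(0,2)$ with $0\neq y\in\Real^4$, and a point
$(x,\nu)\in X$. Some coordinate of $\nu$ has absolute value at least $5/2$,
and some coordinate of $y$ at least $\norm{y}/2$. Aligning these two
coordinates and all signs gives $(x,\nu')\in X^*$ with
$\inner{y}{\nu'}\geq\frac54\norm{y}$. Therefore
\[
\norm{y-\nu'}^2\leq25+\norm{y}^2-\tfrac52\norm{y}<25 ,
\]
and we conclude that $D(0,2)\setminus\Diamond_5X^*=H\cap D(0,2)$. The formula
has $O(k)$ nodes. Scaling gives $H\cap D(0,R')$ for every rational $R'>0$.

Finally, let $A=\{b\in H\mid\inner{b-a}{\nu}=0\}$ with rational $a,\nu\in H$
and $\nu\neq0$. The linear reflection $\sigma$ with normal $\nu+e_k$ is
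rational, and $H\cap\sigma H=\{b\in H\mid\inner{b}{\nu}=0\}$. Choose
$R'\geq R+\norm{a}$, intersect $H\cap D(0,R')$ with its image under $\sigma$,
and translate by $a$.
\end{proof}

\subsection{Closure, projection and squaring}
In this subsection flats are used as atomic propositions. For $Y\subseteq H$,
put $N_rY:=\{b\in H\mid\dist(b,Y)\leq r\}$.

\begin{lem}[Closure from open balls]\label{lem:closure}
For every $Y\subseteq H$ and $r>0$,
\[
\cl Y=H\cap\Box_1\Diamond_1Y\qquad\text{and}\qquad N_rY=\cl(H\cap\Diamond_rY).
\]
\end{lem}
\begin{proof}
We may assume that $Y$ is nonempty. If $b\in\cl Y$, then
$B(b,1)\subseteq\Diamond_1Y$. Conversely, let $b\in H$ satisfy this inclusion.
The points $b+\lambda e_k$ with $0<\lambda<1$ give
$\dist(b,Y)^2+\lambda^2<1$, whence $\dist(b,Y)=0$. For the second identity,
$N_rY$ is closed and contains $H\cap\Diamond_rY$. Each $b\in N_rY$ is a limit
of points of that set, along the segment to a nearest point of $\cl Y$.
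\end{proof}

Let $n:=k-6\geq1$, and write the points of $H$ as $(x,y,z)$ with
$x\in\Real^n$. Define subsets of $H$ by
\begin{gather*}
L:=\{y=z=0\},\qquad P_i:=\{x_i=0,\ y=1,\ z=0\},\qquad
Q:=L\cap\bigcap_{i=1}^nN_{1/2}\{x_i=\tfrac12\},\\
V_i:=(N_1L\setminus\Diamond_1L)\cap(N_2P_i\setminus\Diamond_2P_i).
\end{gather*}
We identify the cube $Q$ with $J^n$. The set $V_i$ is given by $y^2+z^2=1$ and
$x_i^2+(y-1)^2+z^2=4$, or equivalently by
\begin{equation}\label{eq:viviani}
y^2+z^2=1,\qquad x_i^2=2+2y .
\end{equation}
In the coordinates $x_i,y,z$ this is Viviani's curve. It has constant distance
from a line and also from a point, so that two dilations can collapse a
segment of the line to the point. Every value $x_i\in J$ occurs on the curve.

\begin{lem}[Projection and squaring]\label{lem:project}
For every $Y\subseteq Q$ and all $i\neq j$,
\begin{align*}
\cex x_i\,Y&=Q\cap N_1\bigl(V_i\cap N_2\bigl(P_i\cap N_2(V_i\cap N_1Y)\bigr)\bigr),\\
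\{x\in Q\mid x_j=x_i^2\}&=Q\cap N_1\bigl(V_i\cap\{x_j=2+2y\}\bigr).
\end{align*}
\end{lem}
\begin{proof}
Let $\pi$ delete the $i$-th coordinate of $x$. For $a=(x,y,z)\in V_i$,
$b=(x',0,0)\in L$ and $b'=(x'',1,0)\in P_i$,
\[
\norm{a-b}^2=1+\norm{x-x'}^2,\qquad
\norm{a-b'}^2=4+\norm{\pi x-\pi x''}^2 .
\]
Put $C:=\cl Y$. Both $C$ and $\pi C$ are compact, and $\pi C=\cl\pi Y$. By the
two identities, the successive sets in the first expression are
\[
V_i\cap\{x\in C\},\quad P_i\cap\{\pi x\in\pi C\},\quad
V_i\cap\{\pi x\in\pi C\},\quad Q\cap\{\pi x\in\pi C\}.
\]
The second and fourth steps use that every $x_i\in J$ occurs on the curve. The
last set is $\cex x_i\,Y$.

The set $V_i\cap\{x_j=2+2y\}$ is closed. A point $x\in Q$ is therefore within
distance $1$ of it exactly when it contains some $(x,y,z)$.
By~\eqref{eq:viviani}, this means $x_j=x_i^2$.
\end{proof}

\subsection{The main theorem}
For a record $\varepsilon$ over $\Real^k$ and $m\leq k$, the \emph{trace}
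$\varepsilon|_m$ is the record over $\Real^m$ with the supports
$\{x\in J^m\mid(x,0)\in\sem{p}_\varepsilon\}$, for $p\neq o$. Every record
supported in $J^m$ is the trace of a pointed record.

\begin{thm}[Converse translation without variables]\label{thm:main}
There is an absolute constant $\kappa$ with the following property. Let
$\Phi(x_1,\ldots,x_\ell)$ be a query of arity $m\leq v$ and width at most $v$,
and let $k\geq v+\kappa$. One can compute, in time polynomial in $k$ and the
size of $\Phi$, a constant formula $\varphi$ of $\ELR$ with rational constants
such that, for every pointed record $\varepsilon$ over $\Real^k$,
\[
\sem{\varphi}_\varepsilon=\bigl(\sem{\Phi}_{\varepsilon|_m}\cap J^\ell\bigr)\times\{0\}.
\]
In particular, a sentence $\Phi$ is true in the trace if and only if $\varphi$
holds at the origin.
\end{thm}
\begin{proof}
Put $\kappa:=\kappa_0+6$ and $n:=k-6$, and take the closure term of
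Proposition~\ref{prop:terms}. Translate it into a constant formula $\varphi_0$
with flats as additional atoms. The atom $p$ becomes its intersection with $Q$
and the flats $x_i=0$ for $m<i\leq n$. An affine equation becomes the
intersection of $Q$ with a flat. Negation becomes complement in $Q$, and
conjunction and disjunction are kept. Closure, closed projection and squaring
are given by Lemmas~\ref{lem:closure} and~\ref{lem:project}. Every clause uses
each argument once and adds $O(n)$ nodes. Thus $\varphi_0$ has polynomial size
and the required support, which lies in $Q\subseteq D(0,n)$.

Let $\rho$ be the sum of the lengths in $\varphi_0$, which contains no
displacement. Replace each flat by the formula of Lemma~\ref{lem:flat} for
$R=n+\rho$. By locality, the support is unchanged within $D(0,n)$. Conjoin the
formula for $D(0,n)$ to obtain $\varphi$.
\end{proof}

Locality makes a bounded field of view necessary, and invariance under
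translations makes a marked point necessary. In the other direction, a
constant formula with rational constants in dimension $k$ is equivalent to a
query of width $2k$: the standard translation can alternate between two tuples
of coordinates. Dimension thus plays for constant formulas the role that width
plays for queries.

\begin{cor}[Universality of one point]\label{cor:universal}
For every bounded effective semi-algebraic set $S\subseteq\Real^m$, the set
$S\times\{0\}\subseteq\Real^{m+\kappa}$ is constructible.
\end{cor}
\begin{proof}
Rational translations and scalings preserve constructibility, so we may assume
$S\subseteq J^m$. The set is definable without parameters. By quantifier
elimination it has a rational presentation, which is a query of width $m$
without predicates. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{prop}[Added dimensions are necessary]\label{prop:necessary}
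Let $k\geq2$, and let all atomic supports be finite unions of closed balls,
possibly of radius zero. Then no constant formula of $\ELR$ has the support
$J^k$.
\end{prop}
\begin{proof}
Call a set \emph{curved} if its boundary contains no nonempty relatively open
subset of a hyperplane. Balls are curved. Translations and Boolean operations
preserve the property, because a finite union of closed nowhere dense subsets
of a hyperplane is nowhere dense. Suppose that the boundary of $\Diamond_rY$
contains a nonempty relatively open subset $U$ of a hyperplane with unit
normal $\nu$. Then $\dist(\cdot,Y)=r$ on $U$. A point $a\in\cl Y$ nearest to
$u\in U$ lies in $\partial Y$. Since $u$ minimizes the distance from $a$
within $U$, we have $a=u\pm r\nu$. The two closed sets $\partial Y\mp r\nu$
thus cover $U$, and $Y$ is not curved. Dilation, and by duality erosion,
therefore preserve curved sets. The cube is not curved.
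\end{proof}

\section{Combined Complexity and Satisfiability}\label{sec:complexity}

An instance of \emph{model checking} consists of a record, a closed formula
and a point, all rational and encoded as in Section~\ref{sec:framework}. The
question is whether the formula holds at the point. Reductions are
polynomial-time many-one reductions.

\subsection{Hard sentences of bounded width}
To apply Theorem~\ref{thm:main} in a fixed dimension we need hard sentences
with few variables. The argument uses the short definitions of large integers
of Fischer and Rabin~\cite{FiR}; we give it in order to control the width.

\begin{lem}[Bounded width]\label{lem:width}
For some $v_0$, the truth in $\Real$ of sentences of width at most $v_0$
without predicates is $\AEXP$-hard.
\end{lem}
\begin{proof}
Consider sentences $Q_1f_1\cdots Q_nf_n\,\theta$ in which each $f_i$ ranges
over the Boolean functions of a given arity, possibly zero. The matrix
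$\theta$ is a Boolean combination of atoms $f_i(b_1,b_2,\ldots)$ whose
arguments are variables of arity zero. The truth problem for these sentences
is $\AEXP$-complete~\cite[Proposition~2.3 and Lemma~3.10]{HKLV}.

Let $r$ bound the arities, and put $h:=r+\lceil\log_2n\rceil$ and
$M_j:=2^{2^j}$. The number $M_j$ is obtained by $j$ squaring assignments.
Define $I_0(x):=(x=0\vee x=1)$ and
\[
I_{j+1}(x):=\exists a,b\,\bigl(x=aM_j+b\wedge
\forall x\,((x=a\vee x=b)\rightarrow I_j(x))\bigr).
\]
Then $I_j$ defines $\{0,\ldots,M_j-1\}$ and has bounded width and size
$O(j^2)$.

Represent $f_i$ by an integer $F<M_r$ whose binary digit at position
$\sum_jb_j2^{j-1}$ is $f_i(b_1,b_2,\ldots)$. Start with $[s:=0]$, and replace
$Q_if_i$ by the quantifier $Q_iF$ relativized to $I_r$, followed by
$[s:=sM_r+F]$. After the prefix we have $s<M_h$, and $f_i(b_1,b_2,\ldots)$ is
the digit of $s$ at position $e=(n-i)2^r+\sum_jb_j2^{j-1}<2^h$. With $t=2^e$,
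this digit is $1$ exactly when
\[
\exists q\,\bigl(I_h(q)\wedge(2q+1)t\leq s<(2q+2)t\bigr).
\]
To obtain $t$, start from $1$ and read the $h$ binary digits of $e$ from the
left, performing $[t:=t^2]$ for a zero and $[t:=2t^2]$ for a one.

If $f_i$ has arity zero, the digits of $e$ are constants. Otherwise each digit
is a constant or the value of a variable of arity zero. Such a value is tested
by the formula just described, written with a second set of auxiliary
variables. We put this test inside the clause that determines the assigned
value, so the rest of the formula is not copied. The resulting sentence has
bounded width and polynomial size.
\end{proof}

\subsection{Model checking}
\begin{thm}[Combined complexity]\label{thm:complexity}
Model checking for $\ELR$ on rational input is
\begin{enumerate}
\item[(i)] $\QR$-complete for each fixed $k\geq2$;
\item[(ii)] $\AEXP$-complete for $k=1$;
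\item[(iii)] $\QR$-complete for constant formulas when $k$ is part of the input;
\item[(iv)] $\AEXP$-hard for constant formulas for each fixed $k\geq v_0+\kappa$.
\end{enumerate}
All lower bounds hold at the origin of the one-point record.
\end{thm}
\begin{proof}
The standard translation gives membership in $\QR$, uniformly in $k$. Hardness
in (i) and (iii) follows from Theorems~\ref{thm:quant} and~\ref{thm:main},
applied to sentences without predicates. Part (iv) follows from
Theorem~\ref{thm:main} and Lemma~\ref{lem:width}. The theory of $(\Real,+,<)$
is hard for alternating time $2^{O(n)}$ with $n$ alternations~\cite{Berman},
and hence for $\AEXP$ by padding. The linear case of Theorem~\ref{thm:quant}
gives hardness in (ii).

For membership in (ii) we adapt the test points of Ferrante and
Rackoff~\cite{FeR} to algebraic endpoints. Let $\alpha_1,\ldots,\alpha_r$ list
the number $1$ and the real roots of the nonzero polynomials in the record.
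They can be isolated in polynomial time. On the line, norms and windows have
linear definitions, and membership in a support is a Boolean combination of
comparisons with the $\alpha_i$. The instance thus becomes a sentence
$Q_1x_1\cdots Q_nx_n\,\theta$ of polynomial size. Its atoms are sign
conditions on integer linear forms in $\alpha$ and $x$, of height (largest
absolute coefficient) at most some $h_n\geq1$. Put $h_{j-1}:=2h_j^2$.

We claim that the truth of $Q_{j+1}x_{j+1}\cdots Q_nx_n\,\theta$ depends only
on the signs of the forms of height at most $h_j$ in
$\alpha,x_1,\ldots,x_j$. This is clear for $j=n$. Assume it for $j$. The signs
of the forms that involve $x_j$ are fixed by the position of $x_j$ among the
numbers $f/c$, where $f$ is a form of height at most $h_j$ in
$\alpha,x_1,\ldots,x_{j-1}$ and $1\leq c\leq h_j$ is an integer. The order of
these numbers, and hence the set of possible positions, is fixed by the signs
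of the forms $c'f-cf'$, of height at most $h_{j-1}$. This proves the claim for
$j-1$.

Every position is occupied by a number $(f/c+f'/c')/2+\delta$ with
$\delta\in\{-1,0,1\}$. An alternating machine may therefore choose each $x_j$
in this form. Since $\log_2h_0\leq2^n(1+\log_2h_n)$, each choice has
exponentially many bits, and there are at most $n$ alternations. After
substitution, each atom asks for the sign of a rational combination of the
$\alpha_i$ with coefficients of exponential bit length. This is an existential
sentence with $r$ variables and $O(r)$ polynomials of polynomially bounded
degree $d$. It is decided in time $(rd)^{O(r)}$ times a polynomial in the bit
length~\cite{Renegar}, which is exponential.
\end{proof}

All four problems are NEXPTIME-hard. By the nondeterministic time hierarchy
theorem none of them is in NP, a conclusion that PSPACE-hardness does not
give.

\subsection{Satisfiability of constant formulas}
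Zhang proves that satisfiability over records is $\Sigma^0_1$-complete, using
quantifiers, and asks about satisfiability without them. Because
Theorem~\ref{thm:main} is uniform in the record, it settles the version over
records in large dimension.

\begin{cor}[Undecidability]\label{cor:sat}
For every sufficiently large $k$, satisfiability over records is
$\Sigma^0_1$-complete for constant formulas of $\ELR$ with rational constants
and two atomic propositions.
\end{cor}
\begin{proof}
Records can be enumerated and checked, which gives membership. There is an
integer polynomial $U(e,y_1,\ldots,y_r)$ such that the natural numbers $e$ for
which it has a zero in positive integers form a $\Sigma^0_1$-complete
set~\cite{Mat}. Put $A(y):=\exists x\,(p(x)\wedge xy=1)$ and
\[
\Phi_e:=\forall y\,\bigl(A(y)\rightarrow y=1\vee A(y-1)\bigr)\wedge
\exists y_1,\ldots,y_r\,\Bigl(U(e,y_1,\ldots,y_r)=0\wedge\bigwedge_iA(y_i)\Bigr).
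\]
If $p$ is supported in $J$, then $A(y)$ implies $y\geq1$, and the first
conjunct forces every such $y$ to be an integer. Conversely, the supports
$\{1,\frac12,\ldots,\frac1N\}$ satisfy the first conjunct. Hence $\Phi_e$ holds
in some trace exactly when $U(e,\cdot)$ has a zero in positive integers. The
width of $\Phi_e$ does not depend on $e$.

Let $\varphi_e$ be given by Theorem~\ref{thm:main}, let $\rho>0$ be a rational
locality bound for it, and put $R:=k\rho$. The $2k$ balls $B(\pm Re_j,R)$ omit
the origin and cover the rest of $D(0,\rho)$. Thus
$\chi:=o\wedge\bigwedge_{j,\pm}(\neg\Diamond_Ro)_{\pm Re_j}$ holds at the
origin of every pointed record, and its truth at the origin forces
$\sem{o}\cap D(0,\rho)=\{0\}$. A nonempty support contains an algebraic point,
which can be translated to the origin. By locality, $\chi\wedge\varphi_e$ is
satisfiable exactly when $\Phi_e$ holds in some trace.
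\end{proof}

\section{Conclusion and Open Problems}\label{sec:conclusion}

For $k\geq2$, any model checker for Spatial Ensemble Logic is, after a
polynomial-time translation, a decision procedure for the real field. On a
bounded field of view with a marked origin, added dimensions can replace the
quantifiers of the logic altogether. Three questions remain.
\begin{enumerate}
\item \emph{Added dimensions.} What is the least $\kappa$ in
Corollary~\ref{cor:universal}? Proposition~\ref{prop:necessary} shows only
that it is positive.
\item \emph{Images and volumes.} What is the combined complexity for constant
formulas in dimensions two and three?
\item \emph{Fixed dimension.} Is model checking of constant formulas
$\QR$-complete in some fixed dimension? By Theorem~\ref{thm:main} and the
remark after it, this holds exactly if the theory of the real field reduces to
one of its fragments of bounded width.
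\end{enumerate}

\begin{thebibliography}{99}
\bibitem{BPR} S.~Basu, R.~Pollack and M.-F.~Roy. \emph{Algorithms in Real
Algebraic Geometry}. 2nd edition, Springer, 2006.
\bibitem{BKR} M.~Ben-Or, D.~Kozen and J.~Reif. The complexity of elementary
algebra and geometry. \emph{J. Comput. System Sci.} 32:251--264, 1986.
\bibitem{Berman} L.~Berman. The complexity of logical theories.
\emph{Theoret. Comput. Sci.} 11:71--77, 1980.
\bibitem{Bloch} I.~Bloch. Modal logics based on mathematical morphology for
qualitative spatial reasoning. \emph{J. Appl. Non-Classical Logics}
12:399--423, 2002.
\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F.~Roy. \emph{Real Algebraic
Geometry}. Springer, 1998.
\bibitem{DM} R.~Dougherty and C.~Miller. Definable Boolean combinations of
open sets are Boolean combinations of open definable sets. \emph{Illinois J.
Math.} 45:1347--1350, 2001.
\bibitem{DZ} M.~Droste and G.-Q.~Zhang. Discrete Linear Ensemble Logic.
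arXiv:2608.11496, 2026.
\bibitem{FeR} J.~Ferrante and C.~Rackoff. A decision procedure for the first
order theory of real addition with order. \emph{SIAM J. Comput.} 4:69--76,
1975.
\bibitem{FiR} M.~J.~Fischer and M.~O.~Rabin. Super-exponential complexity of
Presburger arithmetic. \emph{SIAM--AMS Proc.} 7:27--41, 1974.
\bibitem{GVV} M.~Gyssens, J.~Van den Bussche and D.~Van Gucht. Complete
geometrical query languages (extended abstract). In \emph{Proc. PODS}, 1997.
\bibitem{HKLV} M.~Hannula, J.~Kontinen, M.~L\"uck and J.~Virtema. On
quantified propositional logics and the exponential time hierarchy.
\emph{EPTCS} 226:198--212, 2016.
\bibitem{KM} M.~Kapovich and J.~J.~Millson. Universality theorems for
configuration spaces of planar linkages. \emph{Topology} 41:1051--1107, 2002.
\bibitem{Kutz} O.~Kutz, F.~Wolter, H.~Sturm, N.-Y.~Suzuki and
M.~Zakharyaschev. Logics of metric spaces. \emph{ACM Trans. Comput. Log.}
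4:260--294, 2003.
\bibitem{Mat} Yu.~Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press,
1993.
\bibitem{QR} L.~Meijer, A.~de Mesmay, T.~Miltzow, M.~Schaefer and J.~Stade.
Devil's games and $\mathrm{Q}\mathbb{R}$: continuous games complete for the
first-order theory of the reals. arXiv:2512.02779, 2025.
\bibitem{MS} C.~Miller and P.~Speissegger. Expansions of the real line by open
sets: o-minimality and open cores. \emph{Fund. Math.} 162:193--208, 1999.
\bibitem{Renegar} J.~Renegar. On the computational complexity and geometry of
the first-order theory of the reals, Part~I. \emph{J. Symbolic Comput.}
13:255--299, 1992.
\bibitem{SS} M.~Schaefer and D.~\v{S}tefankovi\v{c}. Beyond the existential
theory of the reals. arXiv:2210.00571, 2022.
\bibitem{Z} G.-Q.~Zhang. Spatial Ensemble Logic for biomedical imaging:
geometric element ensembles in Euclidean space. arXiv preprint, November 2026.
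\end{thebibliography}

\end{document}
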